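\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[nocompress]{cite}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{{\rm e}}
\newcommand{\bv}{{\bf b}}
\newcommand{\qv}{{\bf q}}
\newcommand{\xv}{{\bf x}}
\newcommand{\onev}{{\bf 1}}
\newcommand{\Am}{{\bf A}}
\newcommand{\Hm}{{\bf H}}
\newcommand{\Id}{{\bf I}}
\newcommand{\Mm}{{\bf M}}
\newcommand{\Zm}{{\bf Z}}
\newcommand{\Ec}{{\mathcal E}}
\newcommand{\Gc}{{\mathcal G}}
\newcommand{\Nc}{{\mathcal N}}
\newcommand{\Qc}{{\mathcal Q}}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Ranking objects by least squares:\\ a short proof of the PAC guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
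\begin{abstract}
We revisit the ranking of $N$ objects from noisy pairwise comparisons whose outcomes are governed by differences of hidden qualities. Christoforou, Nordio, Tarable and Leonardi showed that, on suitable comparison graphs, a non-adaptive least-squares algorithm is $(\epsilon,\delta)$-PAC with $O(\frac{N}{\epsilon^2}\log\frac{N}{\delta})$ comparisons. We give a short, self-contained proof of this result, with explicit constants and for every $N$. The noise is handled by comparing two binomial likelihoods, with no moment generating function, Taylor expansion or quoted concentration inequality. The suitable graphs, directed and undirected alike, are identified by one substitution: the estimator is run without noise on fictitious qualities, equal to the mean durations of a random walk.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Search engines, sports leagues and crowdsourcing platforms all need to sort objects whose merit cannot be measured directly. A common solution is to show the objects, two at a time, to human workers. Since the answers are unreliable and each of them has a cost, one would like to know how many are needed for a nearly correct ranking. For algorithms based on least squares (LS), this question was addressed by Christoforou, Nordio, Tarable and Leonardi~\cite{CNTL}. The purpose of this work is to prove their result by a simpler argument.

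\subsection{System model\label{sec:model}}

We adopt the model of~\cite{CNTL}. There are $N\ge2$ objects, with unknown qualities $q_1,\dots,q_N$ in a compact set $\Qc\subset\RR$. The pairs to be compared form the edge set $\Ec$ of a connected graph $\Gc$ on $\{1,\dots,N\}$, which is fixed in advance. Each pair is submitted to $W$ independent workers, so the complexity is $C=|\Ec|W$. A worker chooses $i$ over $j$ with probability
\[
p_{i,j}=1-p_{j,i}=F(d_{i,j}),\qquad d_{i,j}=q_i-q_j .
\]
Here $F:\RR\to(0,1)$ is smooth and strictly increasing, and $F'$ is bounded away from zero on $\bar\Qc=\{q-q':q,q'\in\Qc\}$. The Thurstone model~\cite{Thurstone} with Gaussian noise and the Bradley-Terry-Luce (BTL) model~\cite{BT} are special cases.

The function $F$ enters the analysis through
\[
\gamma(t)=\min_{d\in\bar\Qc}\,\min\{F(d+t)-F(d),\;F(d)-F(d-t)\}>0,\qquad t>0 .
\]
The quotient $(F(d+s)-F(d))/s=\int_0^1F'(d+us)\,{\rm d}u$ is continuous and positive on the compact set $\bar\Qc\times[-1,1]$. Calling $c>0$ its minimum, we have\footnote{This is our only use of the continuity of $F'$, and no generality is lost by it. Appendix~\ref{app:additional} shows that, for a merely differentiable $F$, inequality~\eqref{eq:slope} holds whenever the conclusion of \cite[Prop.~4.2]{CNTL} does.}
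\begin{equation}\label{eq:slope}
\gamma(t)\ge ct,\qquad 0<t\le1 .
\end{equation}

A ranking is an $\epsilon$-quality ranking if it places $i$ ahead of $j$ whenever $q_i>q_j+\epsilon$. An algorithm is $(\epsilon,\delta)$-PAC if the probability that it fails to return such a ranking is below $\delta$.

\subsection{Paper contribution and related work}

The main theorem of~\cite{CNTL} is its Proposition~4.2, which gives the PAC guarantee under a boundedness condition on the LS operator. Propositions~4.3--4.5 of that paper then describe graphs that meet the condition. We prove the theorem as Proposition~\ref{prop:pac}, and treat the graphs in Propositions~\ref{prop:walk} and~\ref{prop:graphs}. No result of~\cite{CNTL} is used. We do keep its plan, which is to bound the errors on all edges and propagate them linearly, as well as its random walks. What changes is the work needed at each of the two steps.

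The noise is treated in \cite[Apps.~B and F]{CNTL} through a moment generating function. This entails tuning a Chernoff parameter, absorbing a Taylor remainder, distinguishing two regimes of $\delta$, and converting errors on probabilities into errors on quality differences. We instead compare the likelihood of the true difference $d$ with that of $d\pm t$. The required estimate is then the single chain of inequalities~\eqref{eq:tail}, which has no parameter to tune and holds for every $W$.

The graphs are treated in \cite[Apps.~C--E]{CNTL} through expansions over paths, a block matrix inversion, a conservation lemma, and a uniqueness argument for the visit probabilities of a walk. We replace all four by the fact that the estimator is exact on noiseless data. This covers directed and undirected graphs together, and it yields the exact norm of the LS operator.

The tools themselves are classical. Bounding a likelihood by a geometric mean is the Bhattacharyya bound of detection theory~\cite{Kailath}. It loses a factor $4$ in the exponent with respect to Hoeffding's inequality~\cite{Hoeffding}; another elementary route to binomial tails is given in~\cite{MM}. Pairing a flow with a potential is standard for electrical networks, and so is the fact that the $\ell_1$ norm of an acyclic unit flow is a mean path length~\cite{LP,SRS}. Our contribution is to reduce the analysis to these tools, with the flow property obtained from exactness.

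The closest other work is~\cite{HOS}, which studies the same estimator under the BTL model. It linearizes $F^{-1}$ and controls the remainder by the $\ell_1$ norm of an electrical current, and it requires $W=\Omega(\log^2\frac N\delta)$. Still under the BTL model, entrywise bounds on general graphs are given in~\cite{Chen,HLX} for the maximum-likelihood estimator, and in~\cite{YM} for both that estimator and Rank Centrality. Workers of unequal reliability are considered in~\cite{QUITE}. We know of no earlier proof of \cite[Prop.~4.2]{CNTL} other than the original one.

Section~\ref{sec:LS} recalls the estimator, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusions} concludes. The proofs are collected in the appendices.

\subsection{Notation}

Vectors and matrices are in boldface, and $\{a_{j,\ell}\}$ is the matrix with entries $a_{j,\ell}$. We write $\Id$ for the identity, $\onev$ for the all-one vector and $\odot$ for the entrywise product. The symbol $\|\cdot\|_\infty$ stands for the maximum norm of a vector and for the induced norm of a matrix. Logarithms are natural.

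\section{Least-squares quality estimation\label{sec:LS}}

Only differences of qualities matter, so we take object $N$ as a reference and set $q_N=0$. For an edge $(i,j)$ with $i>j$, let $\widehat p_{i,j}$ be the fraction of workers who choose $i$, and put
\[
\widehat d_{i,j}=-\widehat d_{j,i}=F^{-1}(\widehat p_{i,j}).
\]
If some $\widehat p_{i,j}$ falls outside the range of $F$, we count the estimation error as infinite. Our bounds therefore hold under any convention for that case.

The LS estimate $\widehat\qv$ minimizes $\sum_{(i,j)\in\Ec}(x_i-x_j-\widehat d_{i,j})^2$ subject to $x_N=0$, and the algorithm sorts its entries. If $\Nc_j$ is the set of neighbors of $j$ and $\rho_j=|\Nc_j|$, the normal equations are
\begin{equation}\label{eq:normal}
\widehat q_N=0,\qquad \widehat q_j=\frac1{\rho_j}\sum_{\ell\in\Nc_j}\bigl(\widehat q_\ell+\widehat d_{j,\ell}\bigr),\quad j<N .
\end{equation}
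A directed variant is also considered in~\cite{CNTL}. There the edges are oriented, without cycles, so that $N$ can be reached from every node, and \eqref{eq:normal} is used with $\Nc_j$ equal to the set of nodes to which $j$ points. Everything below applies to both variants.

Let $[\Hm]_{j,\ell}=1/\rho_j$ for $j<N$ and $\ell\in\Nc_j$, with all other entries zero, and let $\Mm=\Id-\Hm$. Since $N$ is reachable from every node, $\|\Hm^N\|_\infty<1$. Hence $\Mm^{-1}=\sum_{s\ge0}\Hm^s$ exists and has nonnegative entries. When the data $\widehat d_{j,\ell}$ are replaced by the entries of a matrix $\Am$, the unique solution of~\eqref{eq:normal} is
\begin{equation}\label{eq:b}
\bv(\Am)=\Mm^{-1}(\Hm\odot\Am)\onev .
\end{equation}
Any vector $\xv$ with $x_N=0$ solves~\eqref{eq:normal} when the data are its own differences. In other words, the estimator is \emph{exact}:
\begin{equation}\label{eq:exact}
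\bv(\{x_j-x_\ell\})=\xv\qquad\text{whenever }x_N=0 .
\end{equation}
In particular $\widehat\qv-\qv=\bv(\Zm)$, where $\Zm$ is the antisymmetric matrix with entries $z_{j,\ell}=\widehat d_{j,\ell}-d_{j,\ell}$ on the edges and zero elsewhere.

\section{Analysis of the least-squares estimator\label{sec:analysis}}

The largest factor by which the estimator can amplify the edge errors is
\[
\kappa=\max\bigl\{\|\bv(\Am)\|_\infty:\ \Am\text{ antisymmetric},\ |a_{j,\ell}|\le1\text{ for all }j,\ell\bigr\}.
\]
It satisfies
\begin{equation}\label{eq:kappa}
1\le\kappa\le\|\Mm^{-1}\|_\infty .
\end{equation}
The lower bound is~\eqref{eq:exact} with $\xv=(1,\dots,1,0)$. The upper bound holds because each nonzero entry of $(\Hm\odot\Am)\onev$ is an average of entries of $\Am$.

We can now state the main result.

\begin{proposition}\label{prop:pac}
For all $N\ge2$, $W\ge1$ and $\epsilon>0$, the estimate~\eqref{eq:normal} satisfies
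\begin{equation}\label{eq:main}
\PP\bigl(\|\widehat\qv-\qv\|_\infty>\epsilon\bigr)\le2|\Ec|\,\ee^{-W\gamma(\epsilon/\kappa)^2/2}.
\end{equation}
For $\epsilon,\delta\in(0,1]$, this probability is smaller than $\delta$ as soon as
\begin{equation}\label{eq:W}
W\ge\beta\log N,\qquad\beta=\frac{4\kappa^2}{c^2\epsilon^2}\,\frac{\log\frac N\delta}{\log N}.
\end{equation}
In particular, $\beta=O\bigl(\frac1{\epsilon^2}\frac{\log(N/\delta)}{\log N}\bigr)$ along any family of graphs for which either
\begin{enumerate}
\item[i)] $\limsup_{N\to\infty}\|\Mm^{-1}\|_\infty<\infty$, or
\item[i')] $\limsup_{N\to\infty}\kappa<\infty$.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:pac} for the proof.
\medskip

\begin{remark}
Conditions i) and i') are those of \cite[Prop.~4.2]{CNTL}.\footnote{There, i') is written as a supremum over matrices with entries bounded by $1$ (see \cite[App.~B]{CNTL}). Restricting it to antisymmetric matrices can only weaken the hypothesis.} If all qualities are estimated to within $\epsilon/2$, sorting the estimates gives an $\epsilon$-quality ranking. Thus, under either condition and with $|\Ec|=O(N)$, the LS algorithm is $(\epsilon,\delta)$-PAC with complexity $C=O(\frac N{\epsilon^2}\log\frac N\delta)$. Both $\epsilon$ and $\delta$ may depend on $N$ in any way.
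\end{remark}

\subsection{The role of the graph structure}

We now compute $\kappa$ in terms of $\Gc$. Fix a node $i<N$, and let $\theta_j=[\Mm^{-1}]_{i,j}/\rho_j\ge0$ for $j<N$ and $\theta_N=0$. Row $i$ of~\eqref{eq:b} reads $b_i(\Am)=\sum_j\sum_{\ell\in\Nc_j}\theta_ja_{j,\ell}$. An undirected edge appears twice in this sum and, for antisymmetric $\Am$, contributes $(\theta_j-\theta_\ell)a_{j,\ell}$ in total. Therefore
\begin{equation}\label{eq:f}
b_i(\Am)=\sum_{j,\ell}f_{j,\ell}\,a_{j,\ell},\qquad
f_{j,\ell}=\begin{cases}
\theta_j,&\ell\in\Nc_j,\ \Gc\text{ directed},\\
\max\{\theta_j-\theta_\ell,0\},&\ell\in\Nc_j,\ \Gc\text{ undirected},\\
0,&\ell\notin\Nc_j .
\end{cases}
\end{equation}

\begin{definition}
The \emph{walk associated with $i$} hops from $j$ to $\ell$ with probability $f_{j,\ell}/\sum_kf_{j,k}$. It stops at the nodes where the denominator vanishes, among which is $N$. We denote by $T_i$ its mean number of hops when it starts from $i$. A node is \emph{$(\tau,h)$-proximal} if, from that node, the walk reaches $N$ in at most $h$ hops with probability at least $\tau$.
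\end{definition}

For directed $\Gc$ this is the walk with uniform hops of \cite[Sec.~4.1.1]{CNTL}, and for undirected $\Gc$ it is the biased walk of \cite[Sec.~4.1.2]{CNTL}. It never returns to a node: in the first case $\Gc$ is acyclic, and in the second $\theta$ decreases at each hop.

\begin{proposition}\label{prop:walk}
Started from $i$, the walk associated with $i$ stops at $N$. If each hop $j\to\ell$ earns $\widehat d_{j,\ell}$, its mean total reward is $\widehat q_i$. Moreover,
\[
\kappa=\max_{i<N}T_i .
\]
\end{proposition}
See Appendix~\ref{app:walk} for the proof.
\medskip

The statement on rewards is \cite[Prop.~4.4]{CNTL}. The formula for $\kappa$ shows that i') holds if and only if the mean durations $T_i$ stay bounded. It remains to bound these durations.

\begin{proposition}\label{prop:graphs}
Consider the walk associated with $i$, started from $i$.
\begin{enumerate}
\item[a)] If every path from $i$ to $N$ that it can follow has at most $h$ hops, then $T_i\le h$.
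\item[b)] If $\Gc$ is directed, all $\rho_j\le\Delta$, and every node has a path of at most $D$ hops to $N$, then $T_i\le D\Delta^D$.
\item[c)] If, from every node $j\ne N$ that it can visit, it hops to a $(\tau,h)$-proximal node with probability at least $\alpha$, where $\alpha,\tau>0$, then $T_i\le(h+1)/(\alpha\tau)$.
\end{enumerate}
Hence i') holds if each $i<N$ meets one of these conditions, with constants independent of $i$ and $N$.
\end{proposition}
See Appendix~\ref{app:graphs} for the proof.
\medskip

\begin{remark}
These are the criteria of \cite[Props.~4.3 and 4.5]{CNTL}, where c) is phrased as a positive fraction of proximal nodes among the possible next nodes. For uniform hops the two phrasings coincide. For the biased walk we weigh the fraction by the hop probabilities, which is how the hypothesis is used in \cite[Apps.~C and E]{CNTL}. We make no claim about an unweighted count in that case.
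\end{remark}

\begin{example}
Take the graphs of \cite[Ex.~4.2]{CNTL}, which include stars and wheels. There are $N'$ hubs, among them the reference, and they induce a connected subgraph. Every other node belongs to the group of one hub. It has degree at most $\Delta$, is adjacent to that hub, and has all its other neighbors in the same group.

Let $i$ be in the group of hub $u$. The walk ends at $N$, so it passes through $u$, and $\theta_\ell>\theta_u$ for every node $\ell$ that it can visit earlier. Thus the hop to $u$ is always the most likely of at most $\Delta$ choices, and $u$ is reached after at most $\Delta$ hops on average. From a hub the walk cannot enter a group, because it would have to return to that hub. Hence $\kappa\le\Delta+N'-1$. Since $|\Ec|\le\Delta N+N'^2$, for fixed $\Delta$ and $N'$ these graphs achieve $C=O(\frac N{\epsilon^2}\log\frac N\delta)$.
\end{example}

\section{Conclusions\label{sec:conclusions}}

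We have given an elementary proof that LS ranking is $(\epsilon,\delta)$-PAC with $O(\frac N{\epsilon^2}\log\frac N\delta)$ non-adaptive comparisons, under the conditions of~\cite{CNTL}. A comparison of likelihoods controls the error on each edge. Exactness on noiseless data shows that the worst-case amplification of these errors is the mean duration of a random walk. The resulting number of workers per edge is explicit and valid for every $N$.

\appendices

\section{Proof of Proposition~\ref{prop:pac}\label{app:pac}}

Put $t=\epsilon/\kappa$. Fix an edge, drop its indices, and let $p=F(d)$ and $r=F(d+t)$. The likelihood $L_k(u)=u^k(1-u)^{W-k}$ increases on $[0,k/W]$ and decreases on $[k/W,1]$. So $k/W\ge r$ implies $L_k(p)\le L_k(r)$, and hence $L_k(p)\le\sqrt{L_k(p)L_k(r)}$. By the binomial theorem and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:tail}
\begin{split}
\PP(\widehat p\ge r)&\le\sum_{k=0}^W\binom Wk\sqrt{L_k(p)L_k(r)}
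=\Bigl(\sqrt p\,\sqrt r+\sqrt{1-r}\,\sqrt{1-p}\Bigr)^W\\
&\le\bigl[(p+1-r)(r+1-p)\bigr]^{W/2}
=\bigl[1-(r-p)^2\bigr]^{W/2}\le\ee^{-W\gamma(t)^2/2}.
\end{split}
\end{equation}
With $r=F(d-t)$, the same chain bounds $\PP(\widehat p\le r)$. Outside an event of probability at most $2|\Ec|\ee^{-W\gamma(t)^2/2}$, every edge therefore has $F(d-t)<\widehat p<F(d+t)$, which means that $\widehat d$ exists and $|z|<t$. In that case
\[
\|\widehat\qv-\qv\|_\infty=\|\bv(\Zm)\|_\infty\le\kappa t=\epsilon,
\]
which proves~\eqref{eq:main}.

If $\epsilon\le1$, then $t\le1$, and \eqref{eq:slope} and \eqref{eq:W} give $W\gamma(t)^2/2\ge2\log\frac N\delta$. Since $2|\Ec|<N^2$, the bound~\eqref{eq:main} is smaller than $\delta^2\le\delta$. Finally, $\kappa$ is bounded under i'), and i) implies i') by~\eqref{eq:kappa}. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:walk}\label{app:walk}}

By~\eqref{eq:f}, the exactness property~\eqref{eq:exact} says that
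\begin{equation}\label{eq:flow}
x_i=\sum_{j,\ell}f_{j,\ell}\,(x_j-x_\ell)\qquad\text{whenever }x_N=0 .
\end{equation}
Give each hop $j\to\ell$ an arbitrary reward $g_{j,\ell}$, and let $x_j$ be the mean total reward of the walk when it starts from $j$. Then $x_N=0$, and conditioning on the first hop gives
\[
\sum_\ell f_{j,\ell}\,(x_j-x_\ell)=\sum_\ell f_{j,\ell}\,g_{j,\ell},
\]
where both sides are zero if the walk stops at $j$. Summing over $j$ and using~\eqref{eq:flow}, we get $x_i=\sum_{j,\ell}f_{j,\ell}\,g_{j,\ell}$.

For $g_{j,\ell}=\widehat d_{j,\ell}$, this sum is $\widehat q_i$ by~\eqref{eq:f}. For $g_{j,\ell}=1$, we obtain $T_i=\sum_{j,\ell}f_{j,\ell}$. By~\eqref{eq:f} again, this is the maximum of $|b_i(\Am)|$ over the matrices in the definition of $\kappa$, attained with $a_{j,\ell}=-a_{\ell,j}=1$ wherever $f_{j,\ell}>0$. Hence $\kappa=\max_{i<N}T_i$.

Lastly, suppose that $k\ne N$ is a stopping node, and let $\xv$ be the indicator of $k$. Then~\eqref{eq:flow} gives $0\le x_i=-\sum_jf_{j,k}\le0$. So $k\ne i$ and no hop leads to $k$, and the walk started from $i$ can stop only at $N$. \hfill$\blacksquare$

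\section{Proof of Proposition~\ref{prop:graphs}\label{app:graphs}}

Claim a) holds because the walk stops at $N$. For the other two we use repeated trials, as in \cite[App.~C]{CNTL}. Suppose that, from every node it can visit, a walk stops within $s$ hops with probability at least $\pi>0$. By the Markov property, it makes more than $ms$ hops with probability at most $(1-\pi)^m$. Its mean duration is then at most
\begin{equation}\label{eq:trials}
s\sum_{m\ge0}(1-\pi)^m=\frac s\pi .
\end{equation}
In case b), the walk follows a given shortest path to $N$ with probability at least $\Delta^{-D}$, so we take $(s,\pi)=(D,\Delta^{-D})$. In case c), we take $(s,\pi)=(h+1,\alpha\tau)$. The last claim follows from Proposition~\ref{prop:walk}. \hfill$\blacksquare$

\section{Additional remarks on the hypotheses\label{app:additional}}

The following two remarks concern the scope of Proposition~\ref{prop:pac}. The proofs above do not depend on them.

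\begin{remark}[Merely differentiable $F$]
In \cite[Sec.~1.2]{CNTL} the function $F$ is called smooth, whereas \cite[Sec.~1.1]{CNTL} asks only for differentiability. Under the weaker assumption, \eqref{eq:main} is unaffected, and the rest of Proposition~\ref{prop:pac} needs only~\eqref{eq:slope}. We show that \eqref{eq:slope} is also necessary.

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Choose $d\in\bar\Qc$ and a sign such that $p=F(d)$ and $r=F(d\pm\epsilon)$ satisfy $|r-p|=\gamma(\epsilon)$. Take the star centered at $N$, which satisfies i), with $q_i-q_N=d$ for all $i<N$. Here $\widehat q_i=\widehat d_{i,N}$, so the error exceeds $\epsilon$ if, on one of the $N-1$ independent edges, the frequency of wins of $i$ lies strictly beyond $r$, on the side opposite to $p$. By Cram\'er's theorem~\cite{DZ}, as $W\to\infty$ this has probability $\ee^{-W(I+o(1))}$ on each edge, where
\[
I=r\log\frac rp+(1-r)\log\frac{1-r}{1-p}\le\frac{\gamma(\epsilon)^2}{p(1-p)} .
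\]
The inequality follows from $\log u\le u-1$. If $W\sim\beta\log N$ with $0<\beta<p(1-p)/\gamma(\epsilon)^2$, then $\beta I<1$, and the probability of an error at most $\epsilon$ is no larger than $(1-N^{-\beta I+o(1)})^{N-1}\to0$. Since $p(1-p)$ is bounded away from zero for $d\in\bar\Qc$, a guarantee with $\beta=O(\epsilon^{-2})$ forces~\eqref{eq:slope}.
\end{remark}

\begin{remark}[Weights]
Suppose that the squares in the LS criterion carry positive weights, which may depend on the answers. The event used in Appendix~\ref{app:pac} does not involve the weights, and exactness still holds. So Proposition~\ref{prop:pac} remains true with $\kappa$ replaced by any deterministic bound on the amplification factor of the weighted estimator.

Such a bound follows from i) when the smallest weight is at least $\lambda>0$ times the largest. Indeed, $[\Mm^{-1}\onev]_j$ is one plus the mean time to reach $N$ from $j$ with transition matrix $\Hm$. By Markov's inequality, this time is at most $h=\lceil2\|\Mm^{-1}\|_\infty\rceil$ with probability at least $1/2$. The weighted transition matrix $\Hm_\omega$ is entrywise at least $\lambda\Hm$, so the corresponding probability for it is at least $\lambda^h/2$. By~\eqref{eq:trials}, $\|(\Id-\Hm_\omega)^{-1}\|_\infty\le1+2h\lambda^{-h}$, and this bounds the amplification factor as in~\eqref{eq:kappa}.
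\end{remark}

\end{document}
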